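# A Simple 2-Approximation for Congestion Games with Positive Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider congestion games in which every player uses one resource and has a non-negative value, depending on the resource, for sharing it with each player. De Keijzer and Schäfer proved by LP rounding that the optimal social welfare can be approximated within a factor of 2 in deterministic polynomial time.

We give a short proof that uses neither linear programming nor probability. Our algorithm prices every player by the welfare in which she currently takes part, and lets one resource recruit a most profitable set of players. This set is found by a minimum cut. A counting argument shows that polynomially many such moves reach the factor 2, with no additional $\varepsilon$.

The argument extends to restricted sets of available resources, and gives the factor $r+1$ for externalities on sets of at most $r$ other players, for fixed $r$. The same prices also give a short analysis of the original rounding algorithm.

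## 1 Introduction

In a congestion game, the utility of a player depends on who else uses the resources she has chosen. De Keijzer and Schäfer [5] studied a version in which company is welcome and identities matter. Each of $n$ players is placed on one of $m$ resources, and player $i$ receives $v_{ije}\ge 0$ if she is on resource $e$ together with player $j$. They call the problem of maximizing the sum of the utilities MAX-CG-POS-EXT, and show that it is strongly NP-hard for $m\ge 3$.

Their main result [5, Theorem 4] is a deterministic polynomial time 2-approximation algorithm, BOOST(2). It solves a linear program and rounds the solution by moving players to copies of resources on which all values are doubled. The analysis constructs a distribution over marginal changes in welfare, bounds its expectation in a long calculation, and extracts a good move by partial summation.

In this paper, we show that the guarantee can be obtained by working directly with assignments of players to resources.

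**Our Contributions.** We give a deterministic polynomial time 2-approximation algorithm for MAX-CG-POS-EXT (Theorem 1). Call the utility that a player currently receives, plus the utility that she provides, her *price*. The analysis consists of three observations.

1. Moving a set of players to one resource raises the welfare by at least the value of the set there, minus its price.
2. The prices sum to twice the current welfare $\Pi$. Hence one of the $m$ groups of an optimal assignment yields a gain of at least $(\mathrm{OPT}-2\Pi)/m$.
3. The integer $\mathrm{OPT}-2\Pi$ therefore shrinks geometrically until it is no longer positive.

Section 3.1 contains the whole proof. The only outside fact it uses is that minimum cuts can be computed in polynomial time. The number of iterations depends on the bit length of the input; like [5], we claim polynomial rather than strongly polynomial time.

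The remaining sections show that the simpler approach loses none of the theorem's content. Our algorithm achieves half of the LP optimum, although it never solves the LP (Proposition 1). The same prices prove the theorem of [5] in its literal form, as a statement about BOOST(2) (Proposition 2). Two of its generalizations carry over as well (Section 4). We do not revisit the hardness results of [5] or its $\frac32$-approximation for strategy sets of size 2.

**Related Work.** The simplest earlier proof of the factor 2 that we know is due to Abraham, Babaioff, Dughmi and Roughgarden [1, Theorem 4.1]. They study auctions with hypergraph valuations, which for rank 2 give our problem, with resources as bidders and players as goods. They solve the same LP and apply the threshold rounding of Kleinberg and Tardos [12] (see also [13]). Their analysis conditions on the first round in which a member of a given pair is assigned. That proof is short, but it relies on polynomial time linear programming and gives a guarantee in expectation. The theorem of [5] then requires a derandomization as well. Our proof needs no relaxation, rounding or derandomization.

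Our ingredients have precedents. Moving a set of players to one resource is the *expansion move* of Boykov, Veksler and Zabih [4]. Summing over the moves suggested by an optimal solution is also their idea; they use it to bound the cost of local optima in labeling problems (see [10] for a maximization setting). Dobzinski, Nisan and Schapira [6] treat XOS auctions by letting each bidder take her demanded set at prices read off the current allocation. Prices that cover the welfare destroyed by a sale, yet have a small total, are known from posted price mechanisms, including for hypergraph valuations [7, 9]. The convergence argument is the geometric improvement technique [2, Chapter 3], and the cut networks are the standard ones of Picard and Ratliff [14] and Rhys [16]. Our contribution is to combine these into a proof of the exact polynomial time guarantee. We are not aware of an earlier proof along these lines.

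Similar accounting appears in the study of coalitions. For symmetric externalities, strong equilibria are within a factor 2 of the optimum [3, 15]. They need not exist, however [15], so this bound does not supply an algorithm.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of players and $E=\{1,\dots,m\}$ the set of resources. An instance of MAX-CG-POS-EXT consists of rational numbers $v_{ije}\ge 0$, given in binary, for $i,j\in N$ and $e\in E$. Throughout, pairs $(i,j)$ are ordered and $i=j$ is allowed. We do not assume that $v_{ije}=v_{jie}$.

A *strategy profile* $s$ assigns a resource $s_i\in E$ to each player $i$. The *contribution* $c_{ij}$ of a pair $(i,j)$ under $s$ is $v_{ije}$ if $s_i=s_j=e$, and is $0$ if $s_i\neq s_j$. The *social welfare* is $\Pi(s)=\sum_{i,j\in N}c_{ij}$, and $\mathrm{OPT}$ denotes its maximum. The *value* of a set $S\subseteq N$ on resource $e$ is

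$$v_e(S)=\sum_{i,j\in S}v_{ije}.$$

After multiplying by the product of the denominators, we may assume that all $v_{ije}$ are integers. Let $V$ be their sum, so that $\mathrm{OPT}\le V$. Let $L$ be the least positive integer with $V<2^L$. Then $L$ is polynomial in the input size.

We use the classical fact that a minimum source-sink cut in a directed network with non-negative integer capacities can be found in deterministic polynomial time [8].

## 3 Positive Externalities

### 3.1 A 2-Approximate Combinatorial Algorithm

Given a profile $s$, define the *price* of player $i$ as

$$p_i=\sum_{j\in N}(c_{ij}+c_{ji}), \tag{1}$$

and write $p(S)=\sum_{i\in S}p_i$. Every pair with a member in $S$ is counted at least once in $p(S)$, and $p(N)=2\Pi(s)$.

---

**Algorithm 1** RECRUIT

1. Let $s$ be any strategy profile.
2. Repeat $mL$ times:
   - 2.1. Compute the prices of $s$, and find $e\in E$ and $S\subseteq N$ maximizing $v_e(S)-p(S)$.
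   - 2.2. Set $s_i:=e$ for all $i\in S$.
3. Output $s$.

---

The set $S$ may be empty, and it may contain players who are already on $e$.

**Theorem 1.** *For every instance of MAX-CG-POS-EXT, RECRUIT computes in deterministic polynomial time a profile $s$ with $\Pi(s)\ge\frac12\mathrm{OPT}$.*

*Proof.* There are $mL$ iterations, and each takes polynomial time by Lemma 2 below.

Let $D=\mathrm{OPT}-2\Pi(s)$, which is initially at most $V$. By Lemma 1 below, an iteration replaces $D$ by a number that is at most $(1-1/m)D$. Since $(1-1/m)^m\le\frac12$, at termination we have

$$D\le(1-1/m)^{mL}\,V\le 2^{-L}V<1.$$

As $D$ is an integer, $D\le 0$. □

**Lemma 1.** *An iteration that starts from $s$ increases the social welfare by at least $\max\{0,(\mathrm{OPT}-2\Pi(s))/m\}$.*

*Proof.* After $S$ has moved to $e$, the pairs inside $S$ contribute $v_e(S)$. The pairs with no member in $S$ contribute what they did before, which is at least $\Pi(s)-p(S)$. All other contributions are non-negative. So the welfare increases by at least $v_e(S)-p(S)$, the quantity maximized in Step 2.1.

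This maximum is non-negative, because $S=\emptyset$ is allowed. Now let $O_f$ be the set of players on resource $f$ in an optimal profile. These sets partition $N$, so

$$\sum_{f\in E}\bigl(v_f(O_f)-p(O_f)\bigr)=\mathrm{OPT}-p(N)=\mathrm{OPT}-2\Pi(s). \tag{2}$$

The maximum is at least the average of the $m$ terms on the left. □

**Lemma 2.** *Step 2.1 can be carried out with $m$ minimum cut computations, each on $n+2$ nodes with integer capacities at most $2V$.*

*Proof.* Fix $e\in E$. Take a source, a sink and a node for each player. Give player $i$ an arc from the source of capacity $\sum_{j\in N}v_{ije}$, an arc to each player $j\ne i$ of capacity $v_{ije}$, and an arc to the sink of capacity $p_i$. The cut that has exactly the players $S$ on its source side has capacity

$$\sum_{i\notin S}\sum_{j\in N}v_{ije}+\sum_{i\in S}\sum_{j\notin S}v_{ije}+p(S)=v_e(N)-\bigl(v_e(S)-p(S)\bigr).$$

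A minimum cut thus gives the best $S$ for this $e$, and we take the best of the $m$ results. □

This completes the proof of the main result.

### 3.2 The LP Bound and the Original Rounding Algorithm

The proof in [5] compares the output with the LP optimum, and the theorem there names a particular algorithm. We now recover both features. Neither is needed for Theorem 1.

A *fractional assignment* $x$ consists of numbers $x_{ie}\ge0$ with $\sum_e x_{ie}=1$ for every $i$. Its contributions and welfare are

$$c_{ij}=\sum_{e\in E}v_{ije}\min\{x_{ie},x_{je}\},\qquad \Pi(x)=\sum_{i,j\in N}c_{ij}.$$

Maximizing $\Pi(x)$ is the LP relaxation of [5], in which each minimum is represented by a variable bounded by both arguments. We write $\mathrm{LP}$ for its optimal value, so $\mathrm{OPT}\le\mathrm{LP}\le V$.

Following Kleinberg and Tardos [12], consider the level sets $S_{e,\theta}=\{i:x_{ie}\ge\theta\}$ for $\theta\in(0,1]$. Player $i$ belongs to $S_{e,\theta}$ exactly when $\theta\le x_{ie}$, and both $i$ and $j$ do exactly when $\theta\le\min\{x_{ie},x_{je}\}$. Hence, for any price vector $p$,

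$$\sum_{e\in E}\int_0^1 v_e(S_{e,\theta})\,d\theta=\Pi(x),\qquad \sum_{e\in E}\int_0^1 p(S_{e,\theta})\,d\theta=p(N). \tag{3}$$

**Proposition 1.** *The output of RECRUIT has social welfare at least $\frac12\mathrm{LP}$.*

*Proof.* Let $g$ be the maximum found in Step 2.1 for the current profile $s$. Applying (3) to an optimal $x$ and the prices of $s$ gives $mg\ge\mathrm{LP}-2\Pi(s)$. Since $g$ and $\Pi(s)$ are integers, $mg\ge\lceil\mathrm{LP}\rceil-2\Pi(s)$. Thus Lemma 1 and the proof of Theorem 1 hold with the integer $\lceil\mathrm{LP}\rceil\le V$ in place of $\mathrm{OPT}$. □

The algorithm BOOST(2) of [5] starts from an optimal fractional assignment $x$, computed in polynomial time by linear programming [11]. Let $R$ be the set of players not yet rounded, initially $N$. A *move* chooses a resource $e$ and a number $k\ge1$, and takes the $k$ players of $R$ with the largest $x_{ie}$, breaking ties by a fixed order. It assigns them integrally to a fresh copy of $e$ on which all values are doubled, and removes them from $R$.

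While $R\neq\emptyset$, the algorithm makes a move that does not decrease the welfare. Finally, it sends the players on each copy to the original resource. (As the analysis in [5] presupposes, we take the algorithm to move only unrounded players and to continue until none remain.)

**Proposition 2** ([5, Theorem 4]). *For every instance of MAX-CG-POS-EXT, BOOST(2) computes in deterministic polynomial time a profile of social welfare at least $\frac12\mathrm{LP}\ge\frac12\mathrm{OPT}$.*

*Proof.* We first show that a suitable move exists whenever $R\ne\emptyset$. A move does not change the contribution of any pair with a member outside $R$. So restrict the instance and $x$ to $R$, and define prices by (1) from the fractional contributions. Then $p(R)=2\Pi(x)$.

As in Lemma 1, moving $S\subseteq R$ to a doubled copy of $e$ increases the welfare by at least $2v_e(S)-p(S)$. By (3),

$$\sum_{e\in E}\int_0^1\bigl(2v_e(S_{e,\theta})-p(S_{e,\theta})\bigr)\,d\theta=2\Pi(x)-p(R)=0.$$

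Empty level sets contribute zero, and non-empty ones occur on a set of positive measure. So some non-empty $S=S_{e,\theta}$ has $2v_e(S)-p(S)\ge0$, and the move with this $e$ and $k=|S|$ is suitable.

There are at most $n$ moves, each found among at most $mn$ candidates. After the last one, the welfare is at least $\mathrm{LP}$. Returning to the original resources preserves at least half of every contribution. □

## 4 Variations on the Problem

Two generalizations obtained in [5] follow from the proof of Theorem 1 with small changes.

**Restricted Strategy Sets.** Suppose that player $i$ must choose her resource from a non-empty set $\Sigma_i\subseteq E$.

**Corollary 1.** *MAX-CG-POS-EXT with restricted strategy sets can be approximated within a factor of 2 in deterministic polynomial time.*

*Proof.* Let $N_e=\{i:e\in\Sigma_i\}$. Start RECRUIT from a feasible profile and require $S\subseteq N_e$ in Step 2.1, so that the profile stays feasible. Lemma 2 applies with $N_e$ in place of $N$. Lemma 1 still holds, because the empty set and the sets $O_f\subseteq N_f$ remain candidates. □

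**Externalities on Larger Sets.** In an *$r$-generalized congestion game*, player $i$ has a value $v_{iTe}$ for each resource $e$ and each set $T\subseteq N\setminus\{i\}$ with $|T|\le r$. She receives this value if all of $T\cup\{i\}$ is on $e$.

**Proposition 3.** *For fixed $r$, the optimal social welfare of an $r$-generalized congestion game with non-negative rational values can be approximated within a factor of $r+1$ in deterministic polynomial time.*

*Proof.* Scale the values to integers and define $V$ and $L$ as before. Call $A\subseteq N$ a *group* if $1\le|A|\le r+1$, and put $w_{A,e}=\sum_{i\in A}v_{i,A\setminus\{i\},e}$. A group contributes $w_{A,e}$ if it lies entirely on $e$, and contributes $0$ if it is split. Let $v_e(S)$ be the sum of $w_{A,e}$ over the groups $A\subseteq S$, and let $p_i$ be the total contribution of the groups containing $i$.

Then $p(S)$ counts every group that meets $S$, and $p(N)\le(r+1)\Pi(s)$. With groups in place of pairs, the sum in (2) is at least $\mathrm{OPT}-(r+1)\Pi(s)$. The proofs of Lemma 1 and Theorem 1 therefore apply with $r+1$ in place of the factor 2.

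It remains to implement Step 2.1 for a given $e$. Take an arc of capacity $w_{A,e}$ from the source to each group $A$, an arc of infinite capacity from $A$ to each of its members, and an arc of capacity $p_i$ from each player $i$ to the sink. Consider the finite cuts with exactly the players $S$ on the source side. Every group not contained in $S$ must be on the sink side, and it is cheapest to put all other groups on the source side. The resulting capacity is $v_e(N)-(v_e(S)-p(S))$, so a minimum cut again gives the best $S$. □
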